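# Averaged projections and proximal points: a classification of the orbits up to a vanishing error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke, Matoušková, and Reich found two mirror-image cones in $\ell_2$ for which an orbit of averaged projections converges weakly but not in norm. We determine, up to an error tending to zero in norm, all orbits of averaged projections onto intersecting closed convex sets in an infinite-dimensional real Hilbert space. They are the bounded self-contracted sequences $(v_n)$ with $\sum_j\|v_{2^{j+1}}-v_{2^j}\|^2<+\infty$. After a translation, each such sequence is tracked by an orbit for a suitable pair of mirror-image cones. The same classification holds for any fixed positive weights, for alternating projections, and, after a change of time, for the proximal point algorithm with nonsummable parameters and a minimizer. In particular, some orbit approaches an orthonormal sequence at given times $n_1<n_2<\cdots$ if and only if $\sum_k 1/\log(n_{k+1}/n_k)<+\infty$. We also answer in the negative two questions on strong convergence in the infinite-dimensional Hilbert ball.

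**2020 Mathematics Subject Classification:** 47H09, 47J25, 90C25.

**Keywords:** Averaged projections, Hilbert ball, proximal point algorithm, self-contracted sequence, weak convergence.

## 1 Introduction

Our standing assumption is that

$$X \text{ is an infinite-dimensional real Hilbert space.} \tag{1}$$

Let $A$ and $B$ be intersecting closed convex subsets of $X$, with projectors $P_A$ and $P_B$. The method of *averaged projections* looks for a point of $A\cap B$ by iterating

$$z_{n+1}=\big(\tfrac12P_A+\tfrac12P_B\big)z_n. \tag{2}$$

Auslender [1] proved that (2) converges weakly, and Reich [17] asked whether norm convergence can fail. Bauschke, Matoušková, and Reich [2, Theorem 5.1] showed that it can. Their sets are the cone from Hundal's counterexample for alternating projections [12] and its reflection in a hyperplane.

Hundal's construction was simplified by Matoušková and Reich [15] and by Kopecká [13]. Recently, Bauschke and Tung [4] obtained a family of examples from a curve with Gaussian inner products, and proved that the Cesàro means also fail to converge in norm. Related counterexamples concern the proximal point algorithm [11], firmly nonexpansive maps [3], and the Douglas–Rachford algorithm [7]. These works exhibit particular orbits, and they leave a broader question: *along which paths, and how quickly, can an orbit of* (2) *move?*

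Two restrictions are known. Orbits are self-contracted, as Böhm and Daniilidis [6] observed, and they satisfy $\sum_n n\|z_{n+1}-z_n\|^2<+\infty$; see [4, Theorem 3.1 and Remark 3.2]. The second restriction makes the dyadic increments $z_{2^{j+1}}-z_{2^j}$ square summable.

*We prove that, asymptotically, there is no further restriction: every weakly null self-contracted sequence with square summable dyadic increments differs by a norm null sequence from an orbit of* (2) *for two mirror-image cones meeting only at the origin.* Thus both the path and the timing of the counterexample in [2] can be prescribed, and the conditions on them are necessary as well as sufficient. The proof does not use Hundal's example.

Section 2 establishes the necessary conditions. In Section 3, we perturb a self-contracted sequence into a polygon of steepest descent for a sublinear function. Section 4 contains the main theorem and the classification. Visiting times and summability methods are treated in Section 5, the proximal point algorithm in Section 6, and the Hilbert ball in Section 7.

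**Notation.** We write $\mathbb N=\{0,1,\ldots\}$, $R_H=2P_H-I$, and $\operatorname{Prox}(f)=(I+\partial f)^{-1}$. The polar cone, closed convex conical hull, indicator function, and distance function of a set $S$ are $S^\ominus$, $\overline{\operatorname{cone}}\,S$, $\iota_S$, and $d_S$. Products carry the Hilbert product norm. Monotonicity is understood in the weak sense. Two sequences are *asymptotic* if their difference tends to $0$ in norm.

## 2 Self-contracted sequences

Self-contractedness was introduced for curves in [8].

**Definition 2.1 (self-contracted and admissible)** *A sequence $(v_n)_{n\in\mathbb N}$ is* self-contracted *if $\|v_j-v_k\|\le\|v_i-v_k\|$ whenever $i\le j\le k$. It is* admissible *if it is bounded and self-contracted, and*

$$\sum_{j\in\mathbb N}\|v_{2^{j+1}}-v_{2^j}\|^2<+\infty. \tag{3}$$

**Lemma 2.2** *A bounded self-contracted sequence $(v_n)$ converges weakly. If its weak limit is $0$, then the numbers $\delta_j=\|v_{j-1}\|^2-\|v_j\|^2$ are nonnegative and summable, and*

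$$2\langle v_{j-1}-v_j,v_i\rangle\le\delta_j\qquad(1\le j\le i). \tag{4}$$

*Proof.* The set
$$\{x:\|v_j-x\|\le\|v_{j-1}-x\|\}=\{x:2\langle v_{j-1}-v_j,x\rangle\le\delta_j\}$$
is weakly closed and contains $v_i$ for $i\ge j$. This gives (4), and it shows that $(\|v_n-c\|)$ decreases for every weak cluster point $c$. If $c$ and $c'$ are weak cluster points, then $(\langle v_n,c-c'\rangle)$ therefore converges, which forces $c=c'$. ■

**Fact 2.3 (Beck and Teboulle [5, Lemma 2.3])** *Let $f$ be proper, lower semicontinuous, and convex on $X$, and let $h\colon X\to\mathbb R$ be convex with nonexpansive gradient. Set $F=f+h$ and $S=\operatorname{Prox}(f)\circ(I-\nabla h)$. Then*

$$2\big(F(Sx)-F(y)\big)\le\|x-y\|^2-\|Sx-y\|^2\qquad(x\in X,\ y\in\operatorname{dom}f). \tag{5}$$

*Proof.* With $p=Sx$, add the inequalities $h(p)\le h(y)+\langle\nabla h(x),p-y\rangle+\frac12\|p-x\|^2$ and $f(p)\le f(y)+\langle x-\nabla h(x)-p,p-y\rangle$. ■

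The maps $S$ include convex combinations $\sum_i\lambda_iP_{C_i}$ of projectors ($f=0$, $h=\frac12\sum_i\lambda_id_{C_i}^2$), compositions $P_BP_A$ ($f=\iota_B$, $h=\frac12d_A^2$), and proximal maps ($h=0$). In the first two cases, any common point of the sets minimizes $F$. The next result is essentially known [4, 6].

**Proposition 2.4 (orbits are admissible)** *In Fact 2.3, suppose that $F$ has a minimizer. Then every orbit $x_n=S^nx_0$ is admissible. Moreover, for all integers $1\le n_1<n_2<\cdots$,*

$$\sum_k\frac{\|x_{n_{k+1}}-x_{n_k}\|^2}{\log(n_{k+1}/n_k)}<+\infty. \tag{6}$$

*Proof.* Put $F_n=F(x_n)-\min F$ for $n\ge1$. We apply (5) with $x=x_n$ and three choices of $y$.

The choice $y=x_n$ gives $\|x_{n+1}-x_n\|^2\le2(F_n-F_{n+1})$ for $n\ge1$, so $(F_n)$ decreases. The choice $y=x_m$ with $m>n$ then gives self-contractedness. Choosing a minimizer gives boundedness and $\sum F_n<+\infty$.

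Summation by parts now yields $\sum_n(n+1)\|x_{n+1}-x_n\|^2<+\infty$. By Cauchy–Schwarz,
$$\|x_m-x_n\|^2\le\log(m/n)\sum_{i=n}^{m-1}(i+1)\|x_{i+1}-x_i\|^2\qquad(1\le n<m).$$
This proves (6), and $n_k=2^k$ gives (3). ■

## 3 Polygons of steepest descent

We shall correct a given sequence by adding coordinates that tend to zero. The first lemma lets us return to $X$ afterwards.

**Lemma 3.1 (absorbing extra coordinates)** *Let $(w_n)$ be weakly null in $X$, and let $Y$ be a separable real Hilbert space. There is a surjective linear isometry $U\colon X\times Y\to X$ with $U(w_n,0)-w_n\to0$.*

*Proof.* Every infinite-dimensional closed subspace of $c_0$ contains an isomorphic copy of $c_0$ [14, Proposition 2.a.2], and so is not reflexive. Hence the operator $X\to c_0\colon x\mapsto(\langle x,w_n\rangle)_n$ is not bounded below on any closed subspace of finite codimension. We can thus choose an orthonormal sequence $(e_j)$ with $\sup_n|\langle e_j,w_n\rangle|\le2^{-j}$.

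Let $E$ be its closed span. By dominated convergence, $P_Ew_n\to0$. Let $U$ be the identity on $E^\perp$ and map $E\times Y$ isometrically onto $E$. Then $\|U(w_n,0)-w_n\|\le2\|P_Ew_n\|$. ■

The first correction replaces the right side of (4) by zero.

**Lemma 3.2** *Let $(v_j)$ be weakly null and self-contracted, with $\sum_j\|v_{j-1}-v_j\|^2<+\infty$. There is a norm null sequence $(y_j)$ in $L^2(\mathbb R_+)$ such that $u_j=(v_j,y_j)$ satisfies $\sum_j\|u_{j-1}-u_j\|^2<+\infty$ and*

$$\langle u_{j-1}-u_j,u_i\rangle\le0\qquad(1\le j\le i). \tag{7}$$

*Proof.* Take $\delta_j$ from Lemma 2.2 and put $\kappa_{ji}=\langle v_{j-1}-v_j,v_i\rangle$. For fixed $j$ and $\varepsilon>0$, we have $\kappa_{ji}\le\varepsilon\delta_j$ for all large $i$. This follows from weak convergence if $\delta_j>0$, and from (4) if $\delta_j=0$. Choose integers $0=J_0<J_1<\cdots$ such that
$$\kappa_{ji}\le2^{-k-1}\delta_j\qquad(1\le j\le J_k,\ i\ge J_{k+1}),$$
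and set $\omega_i=2^{-k}$ for $J_k\le i<J_{k+1}$. Then

$$\kappa_{ji}\le\delta_j\,\omega_i/\omega_j\qquad(1\le j\le i). \tag{8}$$

Indeed, (4) gives this when $\omega_i\ge\omega_j/2$. Otherwise $\omega_i=2^{-k-1}$ and $j<J_k$ for some $k$, so $\kappa_{ji}\le\delta_j\omega_i\le\delta_j\omega_i/\omega_j$.

Let $S_j=\sum_{l=1}^j\delta_l/\omega_l$ and $y_j=\omega_j\mathbf 1_{[0,S_j/\omega_j]}$. Since $(S_j/\omega_j)$ increases, $\langle y_j,y_i\rangle=\omega_iS_j$ for $j\le i$. Thus $\langle y_j-y_{j-1},y_i\rangle=\delta_j\omega_i/\omega_j$, and (7) follows from (8).

Dominated convergence gives $\|y_i\|^2=\sum_{l\le i}\delta_l\omega_i/\omega_l\to0$. Finally, the numbers $\|y_j-y_{j-1}\|^2=2\delta_j+\|y_{j-1}\|^2-\|y_j\|^2$ are summable. ■

The second correction gives consecutive edges a common component. This leaves enough freedom to prescribe both the edge lengths and the function values at the vertices.

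**Proposition 3.3 (the polygon)** *Let $(v_j)$ be as in Lemma 3.2. There is a square summable sequence $(r_j)_{j\ge1}$ of positive numbers, with $\frac12\le r_{j+1}/r_j\le2$, that has the following property. Whenever numbers $(s_j)_{j\ge1}$ and $(g_j)_{j\ge0}$ satisfy*

$$r_j\le s_j\le2r_j\quad\text{and}\quad0<35g_j\le g_{j-1}\qquad(j\ge1), \tag{9}$$

*there are a sequence $(p_j)$ in $X$ asymptotic to $(v_j)$ and a continuous sublinear function $\varphi\colon X\to[0,+\infty[$ such that:*

(i) *$\|p_{j-1}-p_j\|=s_j$ for $j\ge1$, and $\varphi(p_j)=g_j$ for $j\ge0$.*

(ii) *The vector $a_j=(g_{j-1}-g_j)s_j^{-2}(p_{j-1}-p_j)$ satisfies $\langle a_j,\cdot\rangle\le\varphi$ on $X$, with equality on the segment $[p_{j-1},p_j]$.*

*Proof.* Take $(u_j)$ from Lemma 3.2. Put $d_j=\|u_{j-1}-u_j\|$, $\beta_j=-\langle u_{j-1}-u_j,u_j\rangle\ge0$, and $\beta_0=0$. The identity $2\beta_j=d_j^2+\|u_j\|^2-\|u_{j-1}\|^2$ shows that $(\beta_j)$ is summable. Define $r_j>0$ by
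$$r_j^2=\sum_{i\ge1}4^{-|i-j|}\big(2(d_i^2+\beta_{i-1}+\beta_i)+2^{-i}\big).$$
This sequence is square summable and has the required ratios.

Assume (9). Then $s_j\le4s_{j+1}$ and $\varepsilon_j:=g_j/(g_{j-1}-g_j)\le1/34$. Set $b_0=0$ and $b_j=(\beta_j+\varepsilon_js_j^2)^{1/2}$ for $j\ge1$. Since
$$d_j^2+b_{j-1}^2+b_j^2\le\tfrac12r_j^2+\tfrac{16+1}{34}s_j^2\le s_j^2,$$
we may also set $b_j'=(s_j^2-d_j^2-b_{j-1}^2-b_j^2)^{1/2}$.

Let $e_0,e_0',e_1,e_1',\ldots$ be orthonormal in $\ell_2$, and put
$$y_j'=b_je_j+\sum_{i>j}(2b_ie_i+b_i'e_i').$$
The series converge and $y_j'\to0$, because $b_i,b_i'\le s_i$. Moreover,
$$y_{j-1}'-y_j'=b_{j-1}e_{j-1}+b_je_j+b_j'e_j'.$$
The inner product of this difference with $y_i'$ is $b_j^2$ for $i=j$, and $0$ for $i>j$.

Apply Lemma 3.1 to $(v_j)$ with $Y=L^2(\mathbb R_+)\times\ell_2$, and let $p_j=U(v_j,y_j,y_j')$. Then $p_j-v_j\to0$ and $\|p_{j-1}-p_j\|=s_j$. By the choice of $b_j$ and by (7),
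$$\langle p_{j-1}-p_j,p_j\rangle=\varepsilon_js_j^2,\qquad\langle p_{j-1}-p_j,p_i\rangle\le0\quad(i>j).$$
Consequently $\langle a_j,p_i\rangle=g_i$ for $i\in\{j-1,j\}$, and $\langle a_j,p_i\rangle\le0<g_i$ for $i>j$.

It remains to treat $i<j$. We have $\|a_j\|=(g_{j-1}-g_j)/s_j$, so $\|a_{j+1}\|\le\frac4{34}\|a_j\|$. Therefore
$$\langle a_j,p_i\rangle\le g_j+\|a_j\|\sum_{l=i+1}^js_l\le g_j+\sum_{l=i+1}^j\|a_l\|s_l=g_i.$$

Now let $\varphi=\sup_j\langle a_j,\cdot\rangle$. As $a_j\to0$, this sublinear function is continuous and nonnegative. It takes the value $g_i$ at $p_i$. It agrees with its minorant $\langle a_j,\cdot\rangle$ at $p_{j-1}$ and $p_j$, hence by convexity on the whole segment. ■

## 4 Averaged projectors

Let $H$ be a closed hyperplane through $0$, let $K$ be a closed convex cone, and put $L=R_H(K)$. We use the reflection identities of [2, Corollary 2.6]:

$$P_Lz=R_HP_Kz\quad\text{and}\quad\tfrac12P_Kz+\tfrac12P_Lz=P_HP_Kz\qquad(z\in H). \tag{10}$$

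If $K\cap H=K\cap L=\{0\}$ and $z_0\in H$, we call $z_n=(\frac12P_K+\frac12P_L)^nz_0$ a *mirror orbit*. In this language, [2, Theorem 5.1] provides one mirror orbit that does not converge in norm. Here is our main result.

**Theorem 4.1 (mirror orbits track all admissible sequences)** *Let $(v_n)$ be an admissible sequence in $X$, with weak limit $c$. Then there is a mirror orbit $(z_n)$ in $X$ such that $\|c+z_n-v_n\|\to0$.*

*Proof.* We may assume that $c=0$. By Lemma 3.1, it suffices to find a mirror orbit in $X\times\mathbb R$ asymptotic to $((v_n,0))$.

*Step 1: the polygon.* Let $N_j=2^{14j}$ and $m_j=N_j-N_{j-1}$. Each increment of $(v_{N_j})_j$ is a sum of 14 dyadic increments. Hence Proposition 3.3 applies to this subsequence and provides $(r_j)$. For $j\ge1$, define
$$g_{j-1}=\frac{3r_j}{\sqrt{m_j}},\qquad q_j=\frac{g_{j-1}}{g_j},\qquad\sigma_j=\big(q_j^{1/m_j}-1\big)^{1/2},\qquad s_j=\frac{g_{j-1}-g_j}{\sigma_j}.$$
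Then $q_j=128r_j/r_{j+1}\in[64,256]$, so $\log q_j\in[4.1,5.6]$. Since $m_j\ge2^{14}-1$, it follows that $m_j\sigma_j^2\in[4,6]$. Hence

$$\frac{s_j}{r_j}=\frac{3(1-1/q_j)}{(m_j\sigma_j^2)^{1/2}}\in[1,2]. \tag{11}$$

Thus (9) holds, and we obtain $p_j$, $a_j$, and $\varphi$. Note that $\|a_j\|=\sigma_j$ and $p_{j-1}-p_j=(g_{j-1}-g_j)a_j/\sigma_j^2$.

*Step 2: subdividing the edges.* For $N_{j-1}\le n\le N_j$, set
$$t_n=g_{j-1}(1+\sigma_j^2)^{-(n-N_{j-1})},\qquad x_n=p_j+(t_n-g_j)a_j/\sigma_j^2.$$
Since $(1+\sigma_j^2)^{m_j}=q_j$, both definitions at $n=N_j$ give $t_n=g_j$ and $x_n=p_j$. The point $x_n$ lies on $[p_{j-1},p_j]$, so $\varphi(x_n)=\langle a_j,x_n\rangle=t_n$. Also,

$$x_{n-1}-x_n=t_na_j\qquad(N_{j-1}<n\le N_j). \tag{12}$$

Self-contractedness of $(v_n)$ gives, for $N_{j-1}\le n\le N_j$,

$$\|x_n-v_n\|\le s_j+\|p_j-v_{N_j}\|+\|v_{N_{j-1}}-v_{N_j}\|, \tag{13}$$

and the right side tends to $0$ as $j\to\infty$.

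*Step 3: the cones.* Let $H=X\times\{0\}$ and $K=\overline{\operatorname{cone}}\{(x_n,t_n):n\ge1\}$. By Proposition 3.3(ii), each $(a_j,-1)$ lies in $K^\ominus$. By (12),
$$(x_{n-1},0)-(x_n,t_n)=t_n(a_j,-1).$$
This vector belongs to $K^\ominus$ and is orthogonal to $(x_n,t_n)\in K$. Hence $P_K(x_{n-1},0)=(x_n,t_n)$. By (10), $z_n=(x_{n+1},0)$ is an orbit of $\frac12P_K+\frac12P_L$. It is asymptotic to $((v_n,0))$, by (13) and because $x_{n+1}-x_n\to0$.

To identify the intersection, we argue as in [3, Lemma 6.4]. If $(x,0)\in K$, then $\langle a_j,x\rangle\le0$ for all $j$. By (12), $(\langle x_n,x\rangle)$ increases, and by (13) its limit is $0$. Therefore $(x,0)\in K\cap K^\ominus=\{0\}$. Since $K$ and $L$ lie on opposite sides of $H$, we get $K\cap L=K\cap H=\{0\}$. ■

For unequal weights the reflection argument is unavailable, but the polygon can still be used.

**Theorem 4.2 (arbitrary weights)** *Let $(v_n)$ be admissible and let $\lambda\in\,]0,1[$. There are intersecting closed convex sets $A,B\subset X$ such that some orbit of $\lambda P_A+(1-\lambda)P_B$ is asymptotic to $(v_n)$.*

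*Proof.* Again we assume that $(v_n)$ is weakly null and work in $X\times\mathbb R$. We may also assume that $\lambda\ge\mu:=1-\lambda$. For $0<\eta<\mu/2$, define $\sigma,\tau\in\,]0,1[$ and $\theta$ by

$$\eta(\sigma+1/\sigma)=\lambda,\qquad\eta(\tau+1/\tau)=\mu,\qquad\theta=\sigma+\tau. \tag{14}$$

These are continuous increasing functions of $\eta$. So is $\tau/\sigma$, because
$$\frac{d\log\tau}{d\log\eta}=(1-4\eta^2/\mu^2)^{-1/2}\ge(1-4\eta^2/\lambda^2)^{-1/2}=\frac{d\log\sigma}{d\log\eta}.$$
As $\eta\to0$, we have $\sigma/\theta\to\mu$ and $\eta/\theta\to\lambda\mu$.

Let $N_j=2^{14j+J}$, where $J$ is a large integer, and let $m_j=N_j-N_{j-1}$. Take $(r_j)$ from Proposition 3.3, applied to $(v_{N_j})$. Put $G_{j-1}=3r_j/\sqrt{\lambda\mu m_j}$, so that $q_j=G_{j-1}/G_j\in[64,256]$. For large $J$, the equation
$$(1-\eta_j\theta_j)^{m_j}=1/q_j$$
determines $\eta_j$, where $\sigma_j,\tau_j,\theta_j$ denote the values at $\eta_j$. The sequence $(\eta_j)$ decreases, since $((\log q_j)/m_j)$ does. Set
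$$s_j=(G_{j-1}-G_j)/\theta_j,\qquad g_j=\sum_{i>j}\sigma_is_i.$$
As $J\to\infty$, uniformly in $j$, we have $\eta_j\to0$ and hence $\lambda\mu m_j\theta_j^2/\log q_j\to1$ and $g_j/G_j\to\mu$. Computing as in (11), we see that (9) holds for large $J$. Fix such a $J$ and take the resulting $p_j,a_j,\varphi$. Then $\|a_j\|=\sigma_j$.

Let $\Phi$ be the continuous function on $[0,+\infty[$ with $\Phi(0)=0$, slope $\tau_j/\sigma_j$ on $[g_j,g_{j-1}]$, and slope $\tau_1/\sigma_1$ beyond $g_0$. It is convex and increasing. Hence
$$A=\{(x,t):t\ge\Phi(\varphi(x))\},\qquad B=\{(x,t):t\le-\varphi(x)\}$$
are closed convex sets containing $0$.

Along $[p_{j-1},p_j]$, the function $\psi=\varphi+\Phi\circ\varphi$ decreases from $G_{j-1}$ to $G_j$ at the rate $\theta_j$ per unit length. For $N_{j-1}\le n\le N_j$, let $x_n$ be the point of this segment with $\psi(x_n)=G_{j-1}(1-\eta_j\theta_j)^{n-N_{j-1}}$, and put
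$$\xi_n^+=\big(x_n,\Phi(\varphi(x_n))\big),\qquad\xi_n^-=\big(x_n,-\varphi(x_n)\big),\qquad\zeta_n=\lambda\xi_n^++\mu\xi_n^-.$$
For $N_{j-1}<n\le N_j$ we have $x_{n-1}-x_n=de$, where $d=\eta_j\psi(x_{n-1})$ and $e=a_j/\sigma_j$. By (14),
$$\begin{aligned}
\zeta_{n-1}-\xi_n^+&=\big(de,\ \tau_jd-\mu\psi(x_{n-1})\big)=(d/\tau_j)(\tau_je,-1),\\
\zeta_{n-1}-\xi_n^-&=\big(de,\ \lambda\psi(x_{n-1})-\sigma_jd\big)=(d/\sigma_j)(\sigma_je,1).
\end{aligned}$$
Since $\tau_je\in\partial(\Phi\circ\varphi)(x_n)$ and $\sigma_je\in\partial\varphi(x_n)$, these are outward normals to $A$ at $\xi_n^+$ and to $B$ at $\xi_n^-$. Hence $(\lambda P_A+\mu P_B)\zeta_{n-1}=\zeta_n$.

Estimate (13) and $\psi(x_n)\to0$ give $\zeta_n-(v_n,0)\to0$. As $\zeta_{n+1}-\zeta_n\to0$, the orbit $(\zeta_{N_0+n})_{n\in\mathbb N}$ is as required. ■

**Corollary 4.3 (the classification)** *Fix $m\ge2$ and positive weights $\lambda_1,\ldots,\lambda_m$ with sum $1$. If a sequence in $X$ is asymptotic to a sequence of one of the following types, then it is asymptotic to a sequence of each type.*

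(i) *An admissible sequence.*

(ii) *A translate of a mirror orbit.*

(iii) *An orbit of $\sum_i\lambda_iP_{C_i}$, for closed convex sets $C_i$ with a common point.*

(iv) *An orbit of $P_BP_A$, for intersecting closed convex sets $A$ and $B$.*

(v) *An orbit of $\operatorname{Prox}(f)$, for a proper lower semicontinuous convex $f$ with a minimizer.*

*Proof.* Sequences of types (ii)–(v) are admissible by Proposition 2.4. Theorem 4.1 leads from (i) to (ii). Theorem 4.2 leads from (i) to (iii), with $C_1=A$ and $C_i=B$ for $i>1$. Type (ii) is contained in type (iv) by (10). It is also contained in type (v), because an average of two proximal maps is a proximal map ([16, Proposition 9.d], [2, Theorem 6.1]) and the fixed points of $\operatorname{Prox}(f)$ minimize $f$. ■

**Remark 4.4** The vanishing error cannot be removed. A sequence with $v_0=v_1\ne v_2=v_3=\cdots$ is admissible, but it is not an orbit of any map.

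## 5 Visiting times and summability methods

**Theorem 5.1 (prescribed points at prescribed times)** *Let $(w_k)_{k\ge1}$ be weakly null and self-contracted, and let $1\le n_1<n_2<\cdots$ be integers. If*

$$\sum_k\frac{\|w_{k+1}-w_k\|^2}{\log(n_{k+1}/n_k)}<+\infty, \tag{15}$$

*then some mirror orbit satisfies $z_{n_k}-w_k\to0$. Conversely, if $\inf_k\|w_{k+1}-w_k\|>0$ and an orbit as in Proposition 2.4 satisfies $x_{n_k}-w_k\to0$, then* (15) *holds.*

*Proof.* The converse follows from (6). Assume (15), and put $\bar w_k=\frac12(w_k+w_{k+1})$ and $h_k=\frac12(w_{k+1}-w_k)$. In $X\times\ell_2$, join $(w_k,0)$ to $(w_{k+1},0)$ by the semicircle
$$\Gamma_k(\alpha)=\big(\bar w_k-(\cos\alpha)h_k,\ (\sin\alpha)\|h_k\|e_k\big),\qquad0\le\alpha\le\pi,$$
where $(e_k)$ is the unit vector basis.

Let $(x,y)$ lie on a later semicircle. Then $y\perp e_k$ and $x\in\operatorname{conv}\{w_l:l>k\}$, so self-contractedness gives $\langle x-\bar w_k,h_k\rangle\ge0$. Hence
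$$\|\Gamma_k(\alpha)-(x,y)\|^2=\|h_k\|^2+\|x-\bar w_k\|^2+\|y\|^2+2(\cos\alpha)\langle x-\bar w_k,h_k\rangle$$
decreases in $\alpha$. The distance to a point of the same semicircle also decreases until that point is reached.

Let $\Gamma$ traverse $\Gamma_k$ at constant speed during $[\log n_k,\log n_{k+1}]$, and be constant before $\log n_1$. Then $v_n=\Gamma(\log n)$, with $v_0=v_1$, is bounded and self-contracted. The integral $\int\|\Gamma'\|^2$ equals $\pi^2/4$ times the sum in (15), so Cauchy–Schwarz gives (3). The weak limit of $(v_n)$ is $0$, since $v_{n_k}=(w_k,0)$.

Take $U$ from Lemma 3.1 for $(w_k)$, and apply Theorem 4.1 to $(Uv_n)$. ■

Orthonormal sequences are self-contracted, so we obtain a sharp quantitative form of [2, Theorem 5.1].

**Corollary 5.2 (how fast norm convergence can fail)** *Let $(e_k)$ be orthonormal in $X$, and let $1\le n_1<n_2<\cdots$ be integers. There are intersecting closed convex sets and an orbit of* (2) *with $z_{n_k}-e_k\to0$ if and only if*
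$$\sum_k\frac1{\log(n_{k+1}/n_k)}<+\infty.$$
*In that case, the orbit can be chosen to be a mirror orbit.*

**Remark 5.3** For $p\ge1$, the times $n_k=\lceil\exp(k^p)\rceil$ are possible exactly when $p>2$. The series is a discrete counterpart of $\int_0^\infty dt/f'(t)$. Finiteness of this integral is one of several sufficient conditions that [4] imposes on the height $e^{-f(t)}$ of the generating curve. Corollary 5.2 requires no regularity of $(n_k)$, and its condition is also necessary.

The conclusion of [4] on Cesàro means extends as follows. A real matrix $(\alpha_{in})$ is *regular* if $\sup_i\sum_n|\alpha_{in}|<+\infty$, every column tends to $0$, and the row sums tend to $1$.

**Corollary 5.4** *For every regular matrix, there is a mirror orbit whose means $\sum_n\alpha_{in}z_n$ converge weakly to $0$ while their norms tend to $1$.*

*Proof.* Choose integers $k_i\le l_i$ with $k_i\to\infty$ and $\sum_{n\notin[k_i,l_i]}|\alpha_{in}|\to0$. Choose integers $0=M_0<M_1<\cdots$ such that $M_{k+1}\ge2M_k$, and $M_{k+1}>l_i$ whenever $k_i<M_k$.

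Let $(e_k)_{k\in\mathbb N}$ be orthonormal, and consider the curve underlying Hundal's cone:
$$\Gamma(k+s)=\cos(\pi s/2)e_k+\sin(\pi s/2)e_{k+1}\qquad(k\in\mathbb N,\ 0\le s\le1).$$
It is Lipschitz, has norm $1$, and tends weakly to $0$. Moreover, $\langle\Gamma(s),\Gamma(t)\rangle$ increases in $s\in[0,t]$.

Put $v_n=\Gamma(\sum_{l=1}^k1/l)$ for $M_k\le n<M_{k+1}$. Each interval $]2^j,2^{j+1}]$ contains at most one $M_k$, so $(v_n)$ is admissible. Let $(z_n)$ be given by Theorem 4.1. Each $[k_i,l_i]$ meets at most two consecutive blocks, so $\max_{k_i\le n\le l_i}\|z_n-v_{k_i}\|\to0$. Therefore $\sum_n\alpha_{in}z_n-v_{k_i}\to0$. ■

## 6 Proximal point algorithm

Fix positive parameters $(\gamma_n)_{n\ge1}$ with $t_n=\gamma_1+\cdots+\gamma_n\to+\infty$, and let $t_0=0$. Güler [11] showed that the iteration

$$x_n=\operatorname{Prox}(\gamma_nf)x_{n-1} \tag{16}$$

may fail to converge in norm. Its orbits can be classified using the clock $\nu(t)=\min\{n:t_n\ge t\}$.

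**Theorem 6.1 (arbitrary nonsummable parameters)** *If $f$ is proper, lower semicontinuous, and convex, and has a minimizer, then every sequence generated by* (16) *is bounded and self-contracted, and*

$$\sum_{j\in\mathbb N}\|x_{\nu(2^{j+1})}-x_{\nu(2^j)}\|^2<+\infty. \tag{17}$$

*Conversely, every sequence $(v_n)$ with these three properties is asymptotic to a sequence generated by* (16), *for some Lipschitz convex $f$ with a minimizer.*

*Proof.* Assume $\min f=0$ and put $f_n=f(x_n)$ for $n\ge1$. As in Proposition 2.4, inequality (5) gives boundedness, self-contractedness, $\sum\gamma_nf_n<+\infty$, and
$$\|x_{n-1}-x_n\|^2\le2\gamma_n(f_{n-1}-f_n)\qquad(n\ge2).$$
Firm nonexpansiveness of proximal maps gives $\sum\|x_{n-1}-x_n\|^2<+\infty$.

If $k=\nu(2^j)<l=\nu(2^{j+1})$, then by Cauchy–Schwarz,
$$\|x_{l-1}-x_k\|^2\le2(t_{l-1}-t_k)f_k\le2^{j+1}f_k\le4\int_{2^{j-1}}^{2^j}f_{\nu(t)}\,dt.$$
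Now $\int_0^\infty f_{\nu(t)}\,dt=\sum\gamma_nf_n$, and each remaining step $x_l-x_{l-1}$ arises for at most one $j$. This proves (17).

For the converse, translate so that $(v_n)$ is weakly null. Set $N_0=0$, $N_1=\nu(1)$, and $N_{j+1}=\nu(2^8t_{N_j})$ for $j\ge1$. If $2^i\le t_{N_j}<2^{i+1}$, then $\nu(2^i)\le N_j<N_{j+1}\le\nu(2^{i+9})$. By self-contractedness,
$$\|v_{N_j}-v_{N_{j+1}}\|\le2\|v_{\nu(2^i)}-v_{\nu(2^{i+9})}\|.$$
Different $j$ give different $i$, so Proposition 3.3 applies to $(v_{N_j})$.

Put $\Delta_j=t_{N_j}-t_{N_{j-1}}$, $s_j=r_j$, and $g_j=\sum_{i>j}r_i^2/\Delta_i$. Since $\Delta_{j+1}\ge255\Delta_j$, we have $g_j\le\frac4{255}g_{j-1}$, and (9) holds. The resulting vectors are $a_j=(p_{j-1}-p_j)/\Delta_j$. The points
$$x_n=p_{j-1}-(t_n-t_{N_{j-1}})a_j\qquad(N_{j-1}\le n\le N_j)$$
lie on $[p_{j-1},p_j]$. Hence $x_{n-1}-x_n=\gamma_na_j\in\gamma_n\partial\varphi(x_n)$ for $N_{j-1}<n\le N_j$. Thus (16) holds with $f=\varphi$, and (13) gives $x_n-v_n\to0$. ■

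## 7 The Hilbert ball

Let $\mathbb B$ be the open unit ball of an infinite-dimensional complex Hilbert space, with the hyperbolic metric $\rho$ given by

$$\cosh\rho(x,y)=\frac{|1-\langle x,y\rangle|}{\sqrt{(1-\|x\|^2)(1-\|y\|^2)}}. \tag{18}$$

This metric induces the norm topology, and any two points are joined by a unique metric segment. Every nonempty $\rho$-closed $\rho$-convex set $C$ has a single-valued nearest point map $\widetilde P_C$; see [10, Chapter 2]. The metric midpoint of $x$ and $y$ is written $\frac12x\oplus\frac12y$.

Alternating projections and both kinds of averaged projections onto two intersecting such sets converge weakly [2, Corollaries 9.3 and 9.6]. Whether they converge strongly was asked in [18] and [2, Remarks 9.4 and 9.7]. We know of no earlier answer. The following transfer argument applies to every mirror orbit, including the one in [2].

**Theorem 7.1 (failure of strong convergence in the Hilbert ball)** *There are $\rho$-closed $\rho$-convex sets $A,B,C\subset\mathbb B$ with $A\cap B=A\cap C=\{0\}$ such that the maps*
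$$\widetilde P_C\widetilde P_A,\qquad\tfrac12\widetilde P_A+\tfrac12\widetilde P_B,\qquad\tfrac12\widetilde P_A\oplus\tfrac12\widetilde P_B$$
*have a common orbit that converges weakly to $0$ but does not converge in norm.*

*Proof.* Let $X$ be the closed real span of an orthonormal sequence. Each chord of $X\cap\mathbb B$ can be parametrized as
$$x(s)=w+\sqrt{1-\|w\|^2}\,(\tanh s)\,e,\qquad w\perp e,\quad\|e\|=1.$$
Formula (18) gives $\rho(x(s),x(t))=|s-t|$. Thus metric segments in $X\cap\mathbb B$ are ordinary segments. For two points of equal norm, the metric midpoint is the ordinary one.

Let $D\subset X$ be a closed convex cone. Then $D\cap\mathbb B$ is $\rho$-closed and $\rho$-convex. Take $x\in X\cap\mathbb B$, $p=P_Dx$, and $y\in D\cap\mathbb B$. Since $\|p\|\le\|x\|$ and $\langle x,y\rangle\le\langle p,y\rangle$,
$$\sqrt{1-\|x\|^2}\,\cosh\rho(x,y)\ge\sqrt{1-\|p\|^2}\,\cosh\rho(p,y)\ge\sqrt{1-\|p\|^2},$$
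with equality throughout for $y=p$. Hence $\widetilde P_{D\cap\mathbb B}\,x=P_Dx$.

By Corollary 5.2, $X$ contains a mirror orbit $(z_n)$ that is weakly null but not norm null. Since the sets are cones, we may rescale it so that $\|z_0\|<1$; the whole orbit then lies in $\mathbb B$. Let $A$, $B$, and $C$ be the intersections of $K$, $L$, and $H$ with $\mathbb B$. By (10), the points $P_Kz_n$ and $P_Lz_n$ have equal norms, and their midpoint is $P_HP_Kz_n=z_{n+1}$. All three maps therefore send $z_n$ to $z_{n+1}$. ■
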